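# A Short Proof of the Consistency of Forward Selection by the MDR-EFE Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider forward selection of a prescribed number of factors by the MDR-EFE method, for i.i.d. observations of finitely many finite-valued factors and a finite-valued integer response. The error functional is the absolute error weighted by inverse class probabilities. Bulinski proved that if the "oracle" procedure, which knows the joint distribution, meets no ties, then its regularized cross-validated version returns the same set with probability tending to one. His proof uses a central limit theorem and convergence of moments. We deduce the theorem from one identity, one inequality for real numbers and the weak law of large numbers. The regularization parameter need only tend to zero, and may vanish identically. Under the same assumptions, Hoeffding's inequality shows that the probability of missing the oracle set decays exponentially.

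**Keywords:** feature selection; MDR-EFE method; forward selection; cross-validation; plug-in rule; law of large numbers

**MSC:** 62G20; 62H30; 62L12

## 1. Introduction

Multifactor dimensionality reduction (MDR) was proposed in [1] for finding the few genetic factors that influence a disease. Its variant MDR-EFE (Error Function Estimation) [2] ranks collections of factors by a cross-validated estimate of their prediction error. For such estimates, a criterion of strong consistency and a central limit theorem (CLT) were obtained in [3,4] for a binary response and in [5] for a non-binary one; see also [6]. An exhaustive comparison of collections is usually too expensive, so factors are added one at a time. This forward procedure was studied in [7] for a binary naive Bayes model with known distribution, and by Bulinski [8] for a general discrete model with unknown distribution.

We work in the setting of [8]. Let $T=\{1,\dots,p\}$ and $X=(X_1,\dots,X_p)$, where $X_i$ takes values in a finite set $M_i$. For nonempty $U\subset T$, the subvector $X_U=(X_i)_{i\in U}$ takes values in $\mathbb X_U=\prod_{i\in U}M_i$. The response $Y$ takes values in $\mathbb Y=\{-m,\dots,m\}$, $m\in\mathbb N$. The error of a predictor $f:\mathbb X_T\to\mathbb Y$ is

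$$\mathsf{Err}(f)=\mathsf E\,|Y-f(X)|\,\psi(Y),\qquad \psi(y)=1/\mathsf P(Y=y).\tag{1}$$

This penalty $\psi$ goes back to [9]. We allow $\mathsf P(Y=y)=0$ and then put $\psi(y)=0$, so a binary response is included.

The main result of [8] is its Theorem 2. It says that, in the absence of ties along the oracle path, $r$ steps of empirical forward selection give the oracle set with probability tending to one. The proof starts from the CLT of [5]. It obtains convergence of two moments through uniform integrability, the Rosenthal and Berry–Esseen inequalities and bounds for inverse binomial moments, and ends with Chebyshev's inequality. One can shorten this by quoting the consistency of the estimators from [5], but the work is then done by the criterion or the CLT proved there.

Our goal is a proof that uses none of these results. The obstacle is that the fitted predictor is a discontinuous function of the observed frequencies. In [5,8], a slowly vanishing regularization makes the predictor converge. The consistency argument described in [4] instead separates the points where the predictor converges from the others and applies a criterion to the latter. We never study the convergence of the predictor. Up to an additive term that does not affect the selection, the estimated error is a fixed linear combination of terms $a\operatorname{sgn}b$, where $a$ and $b$ estimate *the same* number $l$. Such a term tends to $|l|$, even if $l=0$.

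The ingredients have known sources. Splitting the absolute loss into binary threshold losses is standard in ordinal regression [10,11], and the form used here is formula (103) of [12]. Inequality (10) below is a version of the classical bound for plug-in classifiers ([13], Chapter 2). Consistency of the estimators is itself not new, and the fact that points with $l=0$ do no harm appears, for a binary response, in [3] (see [4], Corollary 1). Our contribution is to combine these ideas into a direct proof of the selection theorem, under weaker assumptions than in [8].

Section 2 defines the estimators. The whole proof consists of the two lemmas of Section 3 and an induction in Section 4. Section 5 contains concluding remarks. An exponential bound, which the main theorem does not need, is proved in Appendix A.

## 2. Estimators of the Error Functional

Let $(X^{(j)},Y^{(j)})$, $j\in\mathbb N$, be independent copies of $(X,Y)$. We write $\sharp$ for cardinality, $\mathbb I$ for an indicator and $[\,\cdot\,]$ for the integer part. For a finite nonempty $W\subset\mathbb N$, let $n_y(W)=\sharp\{j\in W:Y^{(j)}=y\}$. Put $\widehat\psi(y,W)=\sharp W/n_y(W)$ if $n_y(W)>0$, and $\widehat\psi(y,W)=0$ otherwise. For $u\in\mathbb X_U$ and $y\in\mathbb Y$, set

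$$w^U_y(u)=\psi(y)\,\mathsf P(Y=y,X_U=u),\qquad \widehat w^{U,W}_y(u)=\frac{\widehat\psi(y,W)}{\sharp W}\sum_{j\in W}\mathbb I\{Y^{(j)}=y,\,X^{(j)}_U=u\}.\tag{2}$$

Throughout, $t$ runs over the $2m$ thresholds $-m+1,\dots,m$. Let $\Delta_y(t)=1$ for $y<t$ and $\Delta_y(t)=-1$ for $y\ge t$, and define

$$L^U_t(u)=\sum_{y}\Delta_y(t)\,w^U_y(u),\qquad \widehat L^{U,W}_t(u)=\sum_y\Delta_y(t)\,\widehat w^{U,W}_y(u).\tag{3}$$

Both are nondecreasing in $t$, because the weights (2) are nonnegative.

For a nondecreasing vector $\ell=(\ell_t)$, let $\Phi(\ell)$ be the unique $z\in\mathbb Y$ such that $\ell_t<0$ for $t\le z$ and $\ell_t\ge0$ for $t>z$. With the convention $\operatorname{sgn}0=1$, this definition reads

$$\Delta_{\Phi(\ell)}(t)=\operatorname{sgn}\ell_t\quad\text{for all }t.\tag{4}$$

The theoretical predictor and the fitted predictor with regularization parameter $\varepsilon\ge0$ are

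$$f^U(x)=\Phi\big((L^U_t(x_U))_t\big),\qquad \widehat f^{\,U,W}_\varepsilon(x)=\Phi\big((\widehat L^{U,W}_t(x_U)+\varepsilon)_t\big).\tag{5}$$

Fix an integer $K\ge2$ and numbers $\varepsilon_N\ge0$. For $N\ge K$, cut $\{1,\dots,N\}$ into consecutive blocks $D_1,\dots,D_K$, the first $K-1$ of which have size $[N/K]$. Let $\overline D_q=\{1,\dots,N\}\setminus D_q$, and let $\mathcal W_N$ be the family of all sets $D_q$ and $\overline D_q$. It has at most $2K$ members, each of size at least $[N/K]$. The cross-validation estimator of $\mathsf{Err}(f^U)$ is

$$\widehat{\mathsf{Err}}_N(U)=\frac1K\sum_{q=1}^K\frac1{\sharp D_q}\sum_{j\in D_q}\widehat\psi(Y^{(j)},D_q)\,\big|Y^{(j)}-\widehat f^{\,U,\overline D_q}_{\varepsilon_N}(X^{(j)})\big|.\tag{6}$$

**Remark 1.** These are the objects studied in [8]. The map $\Phi$ is rule (8) of that paper, and $\widehat f^{\,U,W}_{\varepsilon_N}$ is its regularized empirical version (19). In [8], $f^U(x)$ is defined separately when $\mathsf P(X=x)=0$, which does not affect $\mathsf{Err}(f^U)$. The estimator $\widehat{\mathsf{Err}}_{K,N,\varepsilon_N}(f^U)$ of [8], given by the regularized form of its formula (17), equals (6) because $\sum_{0\le i<m+|y|}\mathbb I\{|z-y|>i\}=|z-y|$ for $y,z\in\mathbb Y$.

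## 3. Representation and Asymptotic Behavior of the Estimators

For nonempty $U\subset T$, summing over $u\in\mathbb X_U$ and all thresholds $t$, put

$$G(U)=\sum_{u,t}|L^U_t(u)|,\qquad \widehat G_N(U)=\frac1K\sum_{q=1}^K\sum_{u,t}\widehat L^{U,D_q}_t(u)\,\operatorname{sgn}\big(\widehat L^{U,\overline D_q}_t(u)+\varepsilon_N\big).\tag{7}$$

**Lemma 1.** *There are a constant $c$ and random variables $\widehat c_N$, none of which depends on $U$, such that*

$$\mathsf{Err}(f^U)=c-\tfrac12G(U),\qquad \widehat{\mathsf{Err}}_N(U)=\widehat c_N-\tfrac12\widehat G_N(U).\tag{8}$$

**Proof.** For $y,z\in\mathbb Y$, the signs $\Delta_y(t)$ and $\Delta_z(t)$ differ for exactly $|y-z|$ of the $2m$ thresholds. Hence $\sum_t\Delta_y(t)\Delta_z(t)=2m-2|y-z|$, and (4) gives

$$|y-\Phi(\ell)|=m-\tfrac12\sum_t\Delta_y(t)\operatorname{sgn}\ell_t.\tag{9}$$

Take $\ell_t=L^U_t(u)$, multiply (9) by $w^U_y(u)$ and sum over $y$ and $u$. The left side becomes $\mathsf{Err}(f^U)$. By (3), the right side becomes $m\sum_{y,u}w^U_y(u)-\frac12G(U)$.

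Next take $\ell_t=\widehat L^{U,\overline D_q}_t(u)+\varepsilon_N$, multiply (9) by $\widehat w^{U,D_q}_y(u)/K$ and sum over $q$, $y$ and $u$. The left side becomes $\widehat{\mathsf{Err}}_N(U)$, and the right side becomes $\frac mK\sum_{q,y,u}\widehat w^{U,D_q}_y(u)-\frac12\widehat G_N(U)$.

Finally, $\sum_uw^U_y(u)=\mathbb I\{\mathsf P(Y=y)>0\}$ and $\sum_u\widehat w^{U,W}_y(u)=\mathbb I\{n_y(W)>0\}$ do not depend on $U$. □

**Lemma 2.** *If $\varepsilon_N\to0$, then $\widehat G_N(U)\to G(U)$ in probability for each nonempty $U\subset T$.*

**Proof.** For all real $a,b,l$,

$$\big|\,a\operatorname{sgn}b-|l|\,\big|\le|a-l|+2|b-l|.\tag{10}$$

Indeed, $|a\operatorname{sgn}b-l\operatorname{sgn}b|=|a-l|$. Also $l\operatorname{sgn}b=|l|$ unless $\operatorname{sgn}b\ne\operatorname{sgn}l$, in which case the discrepancy is $2|l|\le2|b-l|$.

Applying (10) to each term of (7), we obtain

$$|\widehat G_N(U)-G(U)|\le3\max_{W\in\mathcal W_N}\sum_{u,t}\big|\widehat L^{U,W}_t(u)-L^U_t(u)\big|+4m\,\varepsilon_N\,\sharp\mathbb X_U.\tag{11}$$

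Fix $q$ and let $W$ be $D_q$ or $\overline D_q$, so that $\sharp W\to\infty$. If $\mathsf P(Y=y)>0$, the weak law of large numbers for the frequencies of $\{Y=y\}$ and $\{Y=y,X_U=u\}$ gives $\widehat w^{U,W}_y(u)\to w^U_y(u)$ in probability. If $\mathsf P(Y=y)=0$, both weights vanish almost surely. By (3), the right side of (11) tends to zero in probability. □

## 4. Forward Selection of Factors

Fix $r$ with $1\le r<p$, and put $S_0(N)=T_0=\varnothing$. For $k=1,\dots,r$, define the empirical sets $S_k(N)=S_{k-1}(N)\cup\{j_k\}$ and the oracle sets $T_k=T_{k-1}\cup\{i_k\}$ by

$$j_k\in\operatorname*{arg\,min}_{i\in T\setminus S_{k-1}(N)}\widehat{\mathsf{Err}}_N\big(S_{k-1}(N)\cup\{i\}\big),\qquad i_k\in\operatorname*{arg\,min}_{i\in T\setminus T_{k-1}}\mathsf{Err}\big(f^{T_{k-1}\cup\{i\}}\big).$$

Ties go to the smallest index. As in [8], the model is called *regular* if the oracle meets no ties, that is, if

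$$C_0:=\min_{1\le k\le r}\ \min_{i\in T\setminus T_k}\Big(\mathsf{Err}\big(f^{T_{k-1}\cup\{i\}}\big)-\mathsf{Err}\big(f^{T_k}\big)\Big)>0.\tag{12}$$

Let $\mathcal U=\{T_{k-1}\cup\{i\}:1\le k\le r,\ i\in T\setminus T_{k-1}\}$ be the family of sets that the oracle examines. It is non-random and has at most $rp$ members.

**Theorem 1.** *If the model is regular and $\varepsilon_N\to0$, then*

$$\mathsf P\big(S_k(N)=T_k\text{ for all }k=1,\dots,r\big)\to1,\qquad N\to\infty.$$

*In particular, $\mathsf P(S_r(N)=T_r)\to1$.*

**Proof.** By Lemma 2, the probability of the event

$$B_N=\big\{|\widehat G_N(U)-G(U)|<C_0\text{ for all }U\in\mathcal U\big\}$$

tends to one. On $B_N$, for $k\le r$ and $i\in T\setminus T_k$, relations (8) and (12) give

$$\widehat{\mathsf{Err}}_N(T_{k-1}\cup\{i\})-\widehat{\mathsf{Err}}_N(T_k)>\mathsf{Err}\big(f^{T_{k-1}\cup\{i\}}\big)-\mathsf{Err}\big(f^{T_k}\big)-C_0\ge0.$$

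So on $B_N$ the equality $S_{k-1}(N)=T_{k-1}$ forces $j_k=i_k$. Induction on $k$ completes the proof. □

Theorem 1 contains Theorem 2 of [8]. That result is established under three further assumptions:

- some $r$ factors determine the conditional law of $Y$ given $X$;
- every value in $\mathbb Y$ has positive probability;
- $\varepsilon_N>0$ and $\varepsilon_N\sqrt{N/\log(1/\varepsilon_N)}\to\infty$.

The proof in [8] also gives a rate. Its formula (72) bounds $\mathsf P(S_r(N)\ne T_r)$ by an explicit positive multiple of $1/N$ for all sufficiently large $N$. Inequality (11) yields more. Let $d=\max_{U\in\mathcal U}\sharp\mathbb X_U$, and let $p_0$ be the smallest positive value of $\mathsf P(Y=y)$.

**Proposition 1.** *If the model is regular, $N\ge K$ and $\varepsilon_N<C_0/(8md)$, then*

$$\mathsf P(S_r(N)\ne T_r)\le2^{d+1}(2m+1)Krp\,\exp\Big\{-\frac{p_0\,C_0^2\,[N/K]}{576\,m^2(2m+1)^2}\Big\}.\tag{13}$$

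The proof is in Appendix A. Under the assumptions of Theorem 1, bound (13) holds for all large $N$ and is $o(1/N)$, so it implies (72) of [8]. It is also summable in $N$. By the Borel–Cantelli lemma, almost surely $S_r(N)=T_r$ for all sufficiently large $N$.

## 5. Concluding Remarks

Regularization serves the CLT of [5] and the moment asymptotics of [8]. Those results have their own interest, and we neither use nor reprove them. The selection theorem does not need regularization, since $\varepsilon_N\equiv0$ is allowed in Theorem 1.

Regularity enters only in Section 4. Without it, Lemmas 1 and 2 still show that, if $\varepsilon_N\to0$, then with probability tending to one the estimators preserve all strict inequalities among the finitely many numbers $\mathsf{Err}(f^U)$. On that event, each empirical step minimizes the true error given the factors already chosen.

For fixed $m$, $K$, $p_0$ and $C_0$, and under the conditions of Proposition 1, a sample size of order $d+\log(rp/\alpha)$ makes the failure probability at most $\alpha\in(0,1)$. The dependence on $p$ is thus logarithmic, although $d$ generally grows exponentially in $r$. As in [8], the target is the oracle set $T_r$, and we make no claim that it is the best collection of $r$ factors.

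## Appendix A. Proof of Proposition 1

We use Hoeffding's inequality [14] in the following form: if $\nu$ is binomial with parameters $n\ge1$ and $\theta$, then $\mathsf P(\nu/n-\theta\ge s)\le e^{-2ns^2}$ for $s>0$. The union bound over subsets below is the usual argument for the Bretagnolle–Huber–Carol inequality (see the appendix of [15]).

**Proof.** Put $\delta=C_0/(12m(2m+1))$. Since $0\le\mathsf{Err}(f)\le2m(2m+1)$ for every $f$, we have $\delta<1$. Let

$$R^{U,W}_y=\sum_u\big|\widehat w^{U,W}_y(u)-w^U_y(u)\big|.$$

Suppose that $R^{U,W}_y\le\delta$ for all $U\in\mathcal U$, $W\in\mathcal W_N$ and $y\in\mathbb Y$. Then (3) and (11) give

$$|\widehat G_N(U)-G(U)|\le3\cdot2m(2m+1)\delta+4md\,\varepsilon_N<C_0,\qquad U\in\mathcal U.$$

Thus $B_N$ occurs, and $S_r(N)=T_r$ by the proof of Theorem 1. It remains to bound $\mathsf P(R^{U,W}_y>\delta)$.

Write $\pi=\mathsf P(Y=y)$ and $n=n_y(W)$. If $\pi=0$, then $R^{U,W}_y=0$ almost surely. Let $\pi>0$ and condition on $(Y^{(j)})_{j\in W}$. If $n\ge1$, then $\widehat w^{U,W}_y$ is the empirical distribution of $n$ independent draws from the distribution $w^U_y$, and

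$$R^{U,W}_y=2\max_{A\subset\mathbb X_U}\sum_{u\in A}\big(\widehat w^{U,W}_y(u)-w^U_y(u)\big).$$

Hoeffding's inequality, applied to each of the at most $2^d$ sets $A$, bounds the conditional probability of $\{R^{U,W}_y>\delta\}$ by $2^de^{-n\delta^2/2}$. For $n=0$ this bound is trivially true.

The variable $n$ is binomial with parameters $\sharp W$ and $\pi$, and $1-e^{-s}\ge s/2$ for $0\le s\le1$. Therefore

$$\mathsf P\big(R^{U,W}_y>\delta\big)\le2^d\Big(1-\pi\big(1-e^{-\delta^2/2}\big)\Big)^{\sharp W}\le2^d\exp\big\{-p_0\delta^2[N/K]/4\big\}.$$

Summing over the at most $rp\cdot2K\cdot(2m+1)$ triples $(U,W,y)$ gives (13). □
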